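# Total Dual Integrality with Unimodular Dual Bases

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $P=\{x\in\mathbb R^n: Ax\le b\}$ be a nonempty integer polyhedron, with $A$ integer. Giles and Pulleyblank obtained a totally dual integral system for $P$ from the integer vectors that are combinations, with multipliers between 0 and 1, of rows of $A$ tight on a common face. We prove that if multipliers up to 3 are admitted, then every integer objective function with a finite maximum has an integer optimal dual solution supported on part of a basis of $\mathbb Z^n$. Such a solution is basic, and one can be found in polynomial time. The best earlier bound on the multipliers needed for this conclusion was $2n-1$. We also prove that every full-dimensional lattice zonotope, dilated by an integer factor of at least 3, is a union of unimodular simplices.

## 1. INTRODUCTION

A rational system $Ax\le b$ is *totally dual integral* (TDI) if the dual of $\max\{cx:Ax\le b\}$ has an integer optimal solution whenever $c$ is integer and the maximum is finite. A rational polyhedron is *integer* if each of its nonempty faces contains an integer point. Edmonds and Giles [5] proved that a TDI system with integer right-hand side defines an integer polyhedron, and Giles and Pulleyblank [6] proved the converse by the following construction.

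For a finite set $D\subseteq\mathbb Z^n$ and a positive integer $t$, put

$$Q_t(D)=\Big\{\sum_{d\in D}\lambda_d d:\ 0\le\lambda_d\le t\Big\},\qquad Z_t(D)=Q_t(D)\cap\mathbb Z^n .$$

Let $P=\{x\in\mathbb R^n:Ax\le b\}$ be nonempty, with $A$ scaled to be integer. For a face $F$, let $R_F$ be the set of rows of $A$ whose inequalities are tight throughout $F$. We denote by $S_t$ the system

$$zx\le\max\{zx':x'\in P\}\qquad(z\in Z_t(R_F),\ F\text{ a minimal nonempty face of }P).$$

**THEOREM 1.1** (Giles and Pulleyblank [6]). *If $P$ is an integer polyhedron, then $S_1$ is a TDI system with integer right-hand side that defines $P$.*

The integer dual solutions constructed in [6] need not be basic. Call a set of vectors a *partial basis* if it is contained in a basis of the lattice $\mathbb Z^n$. We ask for an optimal dual solution whose positive components belong to rows forming a partial basis. Such a solution is both basic and integer. Moreover, the same rows give an integer optimal dual solution for every other integer objective function in their cone.

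Total dual integrality alone does not provide this. For full-dimensional $P$ there is a unique minimal TDI system with integer left-hand sides (Schrijver [8]). Cook, Fonlupt and Schrijver [4] showed that it has integer optimal dual solutions with at most $2n-1$ positive components. Sebő [10] lowered this to $2n-2$ for $n\ge2$, and obtained partial bases for $n\le3$. However, Bruns, Gubeladze, Henk, Martin and Weismantel [2] gave an example with $n=6$ in which seven components are needed.

It is therefore natural to ask how large $t$ must be for $S_t$ to have the stronger property. Results of Bruns and Gubeladze [1] on unimodular covers give a bound depending only on $n$, and von Thaden [11] made this bound polynomial. The closest earlier work is that of Oertel and Wengiel [7]. They bound the sum of the multipliers $\lambda_d$ by $2n-1$, so that $t=2n-1$ suffices. They also record the open question whether $Z_1(D)$ suffices for every simplicial cone; it is a variant of a question of Sebő and was also posed by Henk and Weismantel.

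In Sec. 3 we prove that **$t=3$ suffices in every dimension**, and that the dual solution can be computed in polynomial time (Theorem 3.1). We also treat the corresponding covering problem for zonotopes (Theorem 3.2). We do not decide the cases $t=1$ and $t=2$. Nor do we improve the bound of [7] on the *sum* of the multipliers, which must grow linearly with $n$.

The main work is done in Sec. 2, which deals with cones. From [7] we take the plan of deleting a largest coordinate, lifting a basis, and subdividing it by sums of two vectors; projection and lifting occur already in [1]. What is new is a set of inequalities on the coefficients (Lemma 2.4) that confines each subdivision to a plane and keeps every coordinate bounded.

## 2. RATIONAL CONES AND LATTICE BASES

We write $\operatorname{cone}(D)$ for the set of nonnegative real combinations of members of $D$.

**THEOREM 2.1.** *Let $D\subseteq\mathbb Z^n$ be finite, and let $c\in\operatorname{cone}(D)$. Then $c$ is a nonnegative combination of a partial basis contained in $Z_3(D)$. If $c$ is integer, so are the coefficients. For rational $c$, the partial basis and the coefficients can be found in time polynomial in the encoding length of $D$ and $c$.*

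The proof builds a lattice basis one coordinate at a time. At each step all basis vectors but the last are simply given one more coordinate. The last is replaced by two vectors in the plane that it spans with the new coordinate axis. We need three lemmas: the first makes this replacement, the second chooses the new coordinates of the other vectors, and the third carries out the induction.

**LEMMA 2.2.** *Let $L\subseteq\mathbb R^2$ be the lattice with basis $(1,\tau),(0,\delta)$, where $0<\delta\le1$. Let $K$ be a positive integer, and let $B=[0,K]\times[0,3]$. Suppose that*

$$0\le\lambda\le\frac{K+1}{3},\qquad \frac{\lambda}{K}\le\rho\le\max\Big\{1,\ \frac\lambda K+\frac12\Big\}.$$

*Then there are a basis $p,q$ of $L$ contained in $B$, reals $\alpha,\beta\ge0$, and a positive integer $K'$ such that*

$$(\lambda,\rho)=\alpha p+\beta q,\qquad K'q\in B,\qquad \alpha\le\tfrac13,\qquad 3\beta\le(K'+1)(1-\alpha).$$

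*Proof.* For $w\in L$ write $w=(k_w,s_w)$; thus $k_w$ is an integer. We begin with an observation.

(∗) *It is enough to express $(\lambda,\rho)$ in a basis contained in $B$ with nonnegative coefficients of sum at most $2/3$.*

Indeed, label that basis so that $\alpha\le\beta$, and take $K'=1$. Then $\alpha\le1/3$ and $3\beta\le2-3\alpha\le2(1-\alpha)$.

If $\rho=0$, then $\lambda=0$, and (∗) applies to $(0,\delta)$ and the lattice point $(1,s)$ with $0\le s<\delta$.

If $\rho>1$, then $1/2<\lambda/K\le(K+1)/(3K)$, so $K=1$. Hence $1/2<\lambda\le2/3$ and $1\le\rho/\lambda<2$. Choose lattice points $(1,s),(1,s+\delta)$ with $s\le\rho/\lambda<s+\delta$. They form a basis contained in $B$, and the coefficients of $(\lambda,\rho)$ are nonnegative with sum $\lambda$. Again (∗) applies.

From now on let $0<\rho\le1$.

*Choice of the basis.* Call a point $(k,s)$ *low* if $k\le K$ and $s\le3$. Start with the basis $u=(0,\delta)$, $v=(1,s)$, where $-\delta<s\le0$. Both vectors are low, and their cone contains $(\lambda,\rho)$. While $u+v$ is low, replace one of $u,v$ by $u+v$ so that the cone still contains $(\lambda,\rho)$. The cone shrinks at each step, and only finitely many nonnegative integer combinations of the initial vectors are low, so the process stops.

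We now have a basis $u,v$ of low vectors with nonnegative first coordinates, and $u+v$ is not low. The slope of $u$ is at least that of $(\lambda,\rho)$, which is at least $1/K$; here vertical vectors have slope $+\infty$. In particular $u\in B$.

Suppose that $s_v<0$. Then $s_u+s_v\le3$, so $k_u+k_v>K$. Let $w=(K,s_w)$ be the lattice point with $0\le s_w<\delta$. Its slope lies in $[0,1/K)$, hence strictly between the slopes of $v$ and $u$. So $w$ is a combination of $u$ and $v$ with positive integer coefficients, which gives $K\ge k_u+k_v$, a contradiction. Thus $u,v\in B$ and $u+v\notin B$.

*The coefficients.* Consider the linear forms

$$f(k,s)=\frac{3k}{K+1},\qquad g(k,s)=s.$$

Both are nonnegative on $B$ and at most 1 at $(\lambda,\rho)$. At any nonnegative lattice point outside $B$, one of them is at least 3. Choose $h\in\{f,g\}$ with $h(u+v)\ge3$, and rename $u,v$ as $p,q$ in such a way that $h(p)\ge h(q)$. Then $h(p)\ge3/2$. Write $(\lambda,\rho)=\alpha p+\beta q$.

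If $\alpha\ge\beta$, then

$$1\ge\alpha h(p)+\beta h(q)\ge\tfrac12(\alpha+\beta)\big(h(p)+h(q)\big)\ge\tfrac32(\alpha+\beta),$$

and (∗) applies. So assume $\alpha<\beta$. Then $3\alpha\le\alpha h(p)+\beta h(q)\le1$.

Let $N\ge2$ be the least positive integer with $Nq\notin B$, and put $K'=N-1$. We claim that some $h'\in\{f,g\}$ satisfies

$$h'(Nq)\ge3\quad\text{and}\quad h'(p)\ge1. \tag{1}$$

This will finish the proof, since it gives

$$3\beta\le N\beta h'(q)\le N\big(1-\alpha h'(p)\big)\le N(1-\alpha).$$

If $h(Nq)\ge3$, take $h'=h$. Otherwise let $h'$ be the other form. Then $h'(Nq)\ge3$, and we verify $h'(p)\ge1$ using $|k_ps_q-k_qs_p|=\delta\le1$.

Suppose that $h=f$. Then $k_p+k_q\ge K+1$, $Nk_q\le K$ and $Ns_q\ge3$. Since $k_p\le K$, we have $k_q\ge1$. Also $k_p\ge(N-1)k_q+1$. Therefore

$$s_p\ge\frac{k_ps_q-1}{k_q}\ge(N-1)s_q+\frac{s_q-1}{k_q}\ge\min\{(N-1)s_q,\ Ns_q-1\}\ge\frac32 .$$

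Suppose that $h=g$. Then $s_p+s_q\ge3$, $Ns_q<3$ and $Nk_q\ge K+1$. In particular $s_q<3/2$ and $k_q\ge1$. If $f(p)<1$, then $3k_p\le K\le Nk_q-1$, and so

$$k_qs_p-k_ps_q\ \ge\ k_q(3-s_q)-\frac{(Nk_q-1)s_q}{3}\ \ge\ k_q(2-s_q)+\frac{s_q}3\ \ge\ 2-\frac{2s_q}3\ >\ 1 .$$

This is impossible, and (1) is proved. ∎

**LEMMA 2.3.** *Let $1/\delta$ be a positive integer, and let $\tau_1,\dots,\tau_m$ be real, where $m\ge0$. Let $\xi,\mu_1,\dots,\mu_m\ge0$, and put $\ell_i=\xi-\mu_1-\dots-\mu_i$ and $\ell=\ell_m$. Suppose that $2\mu_i\le\ell_i$ for $1\le i\le m$, and let $0\le\theta\le\ell$. Then there are numbers $s_i\in[0,2)\cap(\tau_i+\delta\mathbb Z)$ such that*

$$\theta\ \le\ \xi-\sum_{i=1}^m\mu_is_i\ \le\ \max\{\ell,\ \theta+\ell/2\}.$$

*Proof.* Write $\rho$ for the current value of $\xi-\sum\mu_is_i$. Start with every $s_i$ in $[0,\delta)$, so that $\rho\ge\ell\ge\theta$. For $i=1,\dots,m$ in turn, increase $s_i$ in steps of $\delta$ until either $s_i\ge1$ or another step would make $\rho<\theta$. At the end $\rho\ge\theta$ and every $s_i$ is less than 2.

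If every $s_i$ is at least 1, then $\rho\le\ell$. Otherwise let $i$ be the last index with $s_i<1$. When its turn ended we had $\rho<\theta+\delta\mu_i\le\theta+\ell_i/2$. Each later $s_j$ was increased by exactly 1, because $1/\delta$ is an integer. Hence the final value satisfies

$$\rho<\theta+\frac{\ell_i}2-\sum_{j>i}\mu_j\le\theta+\frac\ell2. \qquad ∎$$

**LEMMA 2.4.** *Let $\Gamma\subseteq\mathbb R^r$ be a lattice containing $\mathbb Z^r$, and let $0<x_1\le\dots\le x_r$. Then $\Gamma$ has a basis $w_1,\dots,w_r$ contained in $[0,3]^r$ such that $x=\sum\mu_iw_i$ with all $\mu_i\ge0$, and such that the numbers $\ell_i=x_r-\mu_1-\dots-\mu_i$ $(0\le i<r)$ sat(isfy):*

(a) *$2\mu_i\le\ell_i$ for $1\le i<r$;*

(b) *there is a positive integer $K$ with $Kw_r\in[0,3]^r$ and $3\mu_r\le(K+1)\ell_{r-1}$.*

*Moreover $\ell_{r-1}>0$.*

*Proof.* The last assertion follows from (a), which gives $\ell_i\ge\frac23\ell_{i-1}$.

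We use induction on $r$. For $r=1$ we have $\Gamma=\frac1m\mathbb Z$ for some positive integer $m$. Take $w_1=1/m$, $\mu_1=mx_1$ and $K=3m$.

Now let $\Gamma$ and $x$ be given in dimension $r+1$. Deleting the last coordinate maps $\Gamma$ onto a lattice $\Gamma'\supseteq\mathbb Z^r$. The kernel contains the last unit vector, so it is generated by $(0,\dots,0,\delta)$ with $1/\delta$ a positive integer. Apply the induction hypothesis to $\Gamma'$ and $(x_1,\dots,x_r)$, obtaining $w_i$, $\mu_i$ and $K$. Choose $\tau_i$ with $(w_i,\tau_i)\in\Gamma$.

Redefine $\ell_i$ as $x_{r+1}-\mu_1-\dots-\mu_i$ for $0\le i<r$. Since $x_{r+1}\ge x_r$, conditions (a) and (b) remain true. Put $\ell=\ell_{r-1}>0$ and $\theta=\mu_r/K$. By (b), $\theta\le2\ell/3$.

Apply Lemma 2.3 with $m=r-1$ and $\xi=x_{r+1}$. It gives vectors $w_i'=(w_i,s_i)\in\Gamma\cap[0,3]^{r+1}$ for $i<r$ such that

$$\lambda=\frac{\mu_r}{\ell}\qquad\text{and}\qquad\rho=\frac1\ell\Big(x_{r+1}-\sum_{i<r}\mu_is_i\Big)$$

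satisfy the hypotheses of Lemma 2.2. Apply that lemma with $\tau=\tau_r$, and set

$$w'_r=(k_pw_r,\ s_p),\qquad w'_{r+1}=(k_qw_r,\ s_q).$$

The map $(k,s)\mapsto(kw_r,s)$ carries $L$ isomorphically onto the lattice generated by $(w_r,\tau_r)$ and $(0,\dots,0,\delta)$. Hence $w'_1,\dots,w'_{r+1}$ is a basis of $\Gamma$. By (b), the same map carries $B$ into $[0,3]^{r+1}$, so this cube contains $w'_r$, $w'_{r+1}$ and $K'w'_{r+1}$. Furthermore,

$$x=\sum_{i<r}\mu_iw_i'+\ell\alpha\,w_r'+\ell\beta\,w'_{r+1}.$$

For this representation $\ell_r=\ell(1-\alpha)$. Condition (a) has already been checked for $i<r$, and for $i=r$ it follows from $\alpha\le1/3$. Condition (b) holds with $K'$, because $3\ell\beta\le(K'+1)\ell(1-\alpha)$. ∎

*Proof of Theorem 2.1.* If $c=0$, take the empty set. Otherwise, by Carathéodory's theorem, $c=\sum_{i=1}^rx_id_i$ with $d_1,\dots,d_r\in D$ linearly independent and $0<x_1\le\dots\le x_r$. Apply Lemma 2.4 to $x$ and

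$$\Gamma=\Big\{y\in\mathbb R^r:\ \sum_iy_id_i\in\mathbb Z^n\Big\}\supseteq\mathbb Z^r .$$

The map $y\mapsto\sum y_id_i$ sends $w_1,\dots,w_r$ to members of $Z_3(D)$ whose cone contains $c$. These vectors form a basis of the lattice of all integer points in the span of $d_1,\dots,d_r$, and hence a partial basis. If $c$ is integer, it belongs to that lattice, so its coefficients are integers.

It remains to bound the running time. Linear programming gives the $d_i$ and $x_i$ in polynomial time. The Hermite normal form gives, also in polynomial time, a triangular basis of $\Gamma$, and from it the numbers $\delta$ and $\tau_i$ at each step of the induction. For both facts see [9].

The index $\Delta=[\Gamma:\mathbb Z^r]$ has polynomial encoding length, and $\Gamma\subseteq\frac1\Delta\mathbb Z^r$. The basis produced in dimension $j$ lies in $[0,3]^j\cap\frac1\Delta\mathbb Z^j$, and $K\le3\Delta$. The coefficients $\mu_i$ are determined by this basis and $(x_1,\dots,x_j)$. Thus all these numbers have polynomial encoding length throughout. In Lemma 2.3, the number of steps taken by each $s_i$ is found by one division.

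In Lemma 2.2 we perform consecutive additions of the same vector at once. Suppose that the current coefficients of $u,v$ are $a\ge a'$; the other case is symmetric. Replace $v$ by $v+mu$, where $m$ is the largest integer such that $ma'\le a$ and $v+mu$ is low. The intermediate vectors are low by convexity. After this, either the process has stopped, or $a'>0$ and $a$ has been replaced by its remainder modulo $a'$. So we are following Euclid's algorithm on two rationals of polynomial encoding length, and the number of rounds is polynomial. Finally, $K'$ is found by division. ∎

Suppose that $D$ spans $\mathbb R^n$. Then $r=n$ in this proof for a dense set of $c\in\operatorname{cone}(D)$. Since $Z_3(D)$ is finite, it follows that $\operatorname{cone}(D)$ is the union of the cones generated by the bases of $\mathbb Z^n$ contained in $Z_3(D)$.

## 3. INTEGER POLYHEDRA AND BASIC DUAL SOLUTIONS

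We can now strengthen the conclusion of Theorem 1.1. The passage from cones to linear systems follows [6].

**THEOREM 3.1.** *Let $P=\{x\in\mathbb R^n:Ax\le b\}$ be a nonempty integer polyhedron, with $A$ integer and $b$ rational. Then:*

(a) *$S_3$ is a finite system with integer coefficients and integer right-hand side, and it defines $P$.*

(b) *For every integer $c$ having a finite maximum over $P$, the dual of $\max\{cx:x\text{ satisfies }S_3\}$ has an integer optimal solution whose positive components belong to rows forming a partial basis. In particular $S_3$ is TDI, and this solution is basic, with at most $n$ positive components.*

(c) *Given $A$, $b$ and such a $c$, these components and their inequalities can be computed in polynomial time, without listing $S_3$.*

*Proof.* Write $\zeta(z)=\max\{zx:x\in P\}$. Let $F$ be a minimal nonempty face. Every $z\in\operatorname{cone}(R_F)$ attains its maximum over $P$ at each point of $F$. As $F$ contains an integer point, $\zeta(z)$ is an integer for $z\in Z_3(R_F)$. Thus $S_3$ is a finite integer system, and it is valid for $P$.

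Let $c$ be as in (b). Take an optimal dual solution for the original system $Ax\le b$, and let $D$ be the set of rows with positive multiplier. Then $c\in\operatorname{cone}(D)$. Choose a minimal nonempty face $F$ consisting of optimal points. By complementary slackness, $D\subseteq R_F$.

Theorem 2.1 gives $c=\sum\mu_iz_i$, where the $\mu_i$ are nonnegative integers and the $z_i$ form a partial basis in $Z_3(D)\subseteq Z_3(R_F)$. For $\bar x\in F$ we have

$$\sum_i\mu_i\zeta(z_i)=\sum_i\mu_iz_i\bar x=c\bar x=\zeta(c). \tag{2}$$

So the $\mu_i$ form a feasible dual solution for $S_3$ with the same value as the feasible point $\bar x$. This proves (b).

By (2), $S_3$ implies the inequality $cx\le\zeta(c)$. Taking for $c$ each row of $A$ shows that $S_3$ implies $Ax\le b$, which completes (a).

For (c), the set $D$ and the numbers $\zeta(z_i)$ are found by linear programming, and the $z_i$ and $\mu_i$ by Theorem 2.1. ∎

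Bounding each multiplier has consequences that a bound on their sum does not give. For example, suppose that the absolute values in each column of $A$ add up to at most $\sigma$. Then every left-hand coefficient of $S_3$ has absolute value at most $3\sigma$, whatever the dimension.

For $n\ge3$, neither the cube $[0,3]^n$ nor the simplex $\{\lambda\ge0:\sum\lambda_i\le2n-1\}$ of [7] contains the other. Their volumes are $3^n$ and $(2e+o(1))^n$, respectively.

The question whether $t=1$ suffices has a counterpart for polytopes. A full-dimensional lattice simplex is *unimodular* if its edge vectors at a vertex form a lattice basis. Codenotti and Santos [3] proved that every three-dimensional lattice parallelepiped is a union of unimodular simplices, and asked whether this holds in all dimensions. By [7], it holds after dilation by any integer $t\ge2n$. Lemma 2.4 removes the dependence on $n$ here as well. In the last part of the proof we use the device, taken from [7], of raising one vertex at a time.

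**THEOREM 3.2.** *Let $D$ be a finite family of integer vectors spanning $\mathbb R^n$, and let $t\ge3$ be an integer. Then the zonotope $Q_t(D)$ is a union of unimodular simplices.*

*Proof.* Given a point of $Q_t(D)$, choose a vertex of the polytope of its representations $(\lambda_d)\in[0,t]^D$. The vectors $d$ with $0<\lambda_d<t$ are linearly independent. Extend them to a basis $D'\subseteq D$ of $\mathbb R^n$. The point then lies in an integer translate of $Q_t(D')$ that is contained in $Q_t(D)$.

After a change of coordinates, it therefore suffices to cover $[0,t]^n$ by simplices contained in it that are unimodular for a given lattice $\Gamma\supseteq\mathbb Z^n$. There are finitely many such simplices, so we need only cover each interior point $x$. Permutations of coordinates and the reflections $y_i\mapsto t-y_i$ preserve the cube and take $\Gamma$ to another lattice containing $\mathbb Z^n$. Hence we may assume that $0<x_1\le\dots\le x_n\le t/2$.

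Let $\Gamma_i$ and $x^{(i)}$ be the projections of $\Gamma$ and $x$ onto the first $i$ coordinates. Let $r$ be the number of coordinates of $x$ that are at most 1. For $i=r,\dots,n$ we construct a simplex in $[0,t]^i$ that is unimodular for $\Gamma_i$ and contains $x^{(i)}$.

If $r=0$, start with the single point of $\mathbb R^0$. Otherwise apply Lemma 2.4 to $\Gamma_r$ and $x^{(r)}$, and put $\gamma=1-\sum_{i<r}\mu_i$. Since $x_r\le1$, we have $\gamma\ge\ell_{r-1}>0$, and so

$$\mu_r/\gamma\le(K+1)/3<K.$$

With $a=\lfloor\mu_r/\gamma\rfloor$, the points

$$w_1,\ \dots,\ w_{r-1},\ aw_r,\ (a+1)w_r$$

therefore lie in $[0,3]^r$. They span a unimodular simplex, and it contains the convex combination $x^{(r)}=\sum_{i<r}\mu_iw_i+\gamma\cdot(\mu_r/\gamma)w_r$.

Now let $i>r$, so that $1<x_i\le t-1$. Let $(0,\dots,0,\delta)$, with $0<\delta\le1$, generate the kernel of $\Gamma_i\to\Gamma_{i-1}$. Lift the vertices of the simplex found for $x^{(i-1)}$ to points of $\Gamma_i$ with last coordinate in $[0,\delta)$. Raise them one at a time, in steps of $\delta$, until all last coordinates lie in $(t-\delta,t]$.

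Consider the average of these last coordinates, weighted by the barycentric coordinates of $x^{(i-1)}$. It starts below $x_i$ and ends above $x_i$. Take a step before which it is at most $x_i$ and after which it is at least $x_i$. The lifted vertices just before this step, together with the newly raised point, span a simplex in $[0,t]^i$ containing $x^{(i)}$. One edge of this simplex generates the kernel, and its projection along that edge is unimodular for $\Gamma_{i-1}$. Hence it is unimodular for $\Gamma_i$. ∎

It remains open whether the constant 3 in Theorems 2.1, 3.1 and 3.2 can be replaced by 2 or by 1.

## REFERENCES

1. W. Bruns and J. Gubeladze, Unimodular covers of multiples of polytopes, *Doc. Math.* 7:463–480 (2002).
2. W. Bruns, J. Gubeladze, M. Henk, A. Martin, and R. Weismantel, A counterexample to an integer analogue of Carathéodory's theorem, *J. Reine Angew. Math.* 510:179–185 (1999).
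3. G. Codenotti and F. Santos, Unimodular covers of 3-dimensional parallelepipeds and Cayley sums, *Comb. Theory* 3(3), Paper No. 2 (2023).
4. W. Cook, J. Fonlupt, and A. Schrijver, An integer analogue of Carathéodory's theorem, *J. Combin. Theory Ser. B* 40:63–70 (1986).
5. J. Edmonds and F. R. Giles, A min-max relation for submodular functions on graphs, *Ann. Discrete Math.* 1:185–204 (1977).
6. F. R. Giles and W. R. Pulleyblank, Total dual integrality and integer polyhedra, *Linear Algebra Appl.* 25:191–196 (1979).
7. T. Oertel and N. Wengiel, Linear bounds for unimodular covers, arXiv:2612.29222 (2026).
8. A. Schrijver, On total dual integrality, *Linear Algebra Appl.* 38:27–32 (1981).
9. A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, Chichester, 1986.
10. A. Sebő, Hilbert bases, Carathéodory's theorem and combinatorial optimization, in *Integer Programming and Combinatorial Optimization* (R. Kannan and W. R. Pulleyblank, Eds.), Univ. of Waterloo Press, 1990, pp. 431–455.
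11. M. von Thaden, Unimodular covers and triangulations of lattice polytopes, Ph.D. Thesis, Univ. Osnabrück, 2007.
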